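# Adaptive Ellipse Tracking: Global Dynamics and Sharp Convergence Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruan and Fessler proposed a damped fixed-point recursion for least squares ellipse fitting, and stated that it converges to the best ellipse when the gain is below a condition-number bound. We determine the limiting behavior of their reduced recursion from almost every start, for any positive definite data matrix and any nonsingular symmetric constraint matrix. The result covers all constant positive gains, gains that converge to a positive value other than two critical ones, and gains that decrease to zero with divergent sum. For ellipse fitting, we find the exact range of constant gains that gives convergence from almost every start, and the exact residual level that guarantees convergence from an elliptical start. Every constant gain strictly below the earlier bound sends an open set of starts to a hyperbola. We also give a feedback gain that converges from every ellipse and tracks time-varying data with an explicit error bound, provided the scatter matrices are positive definite.

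## I. Introduction

Ellipses are a convenient low dimensional model for image contours and for nearly periodic signals such as respiratory motion [3]. The direct least squares fit of [1] reduces to a generalized eigenproblem with an indefinite constraint matrix. When data arrive sequentially, it is natural to update the eigenvector recursively. Ruan and Fessler [2] proposed such a recursion. Their Theorem 1 states that it converges to the best ellipse if the gain $\eta_n\in(0,1)$ is asymptotically at most $2/(\kappa+1)$, where $\kappa$ is the condition number of the eigenproblem. The argument uses an ODE approximation and a linearization at the eigenvectors.

In this report we analyze the discrete recursion globally. The quantity that governs it is the ratio $k$ of the residual of the best ellipse to that of the best hyperbola. For a constant gain $\eta$, the best ellipse attracts almost every start if and only if

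$$k<1\quad\text{and}\quad \frac{2k}{1+k}\le\eta\le\frac{2}{1+k}.$$

Constant gains below $2/(\kappa+1)$ never lie in this window, so the statement in [2] needs a condition on the start. Theorem 1 below classifies the limits in any dimension and for any inertia, and includes convergent and monotonically vanishing gains. Theorem 2 supplies the sharp condition on the starting residual, together with a rate. When $k>1$, no prescribed sequence of gains in $(0,1]$ with divergent sum succeeds from every ellipse (Theorem 3), but a simple feedback gain does (Theorem 4).

## II. Ellipse Fitting Model and the Recursion

For samples $(x_i,y_i)$, let $z_i=[x_i^2\ \ x_iy_i\ \ y_i^2\ \ x_i\ \ y_i\ \ 1]^T$, and assume that $S=\sum_i z_iz_i^T$ is positive definite. The fit of [1] minimizes $a^TSa$ subject to $a^TCa=1$, where

$$S=\begin{bmatrix}E&F\\F^T&D\end{bmatrix},\qquad C=\begin{bmatrix}\tilde C&0\\0&0\end{bmatrix},\qquad \tilde C=\begin{bmatrix}0&0&2\\0&-1&0\\2&0&0\end{bmatrix}.$$

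With $W=\operatorname{diag}(E,-D)$, the recursion of [2] is

$$a_{n+1}=(1-\eta_n)a_n+\eta_n\frac{a_n^TWa_n}{a_n^TCa_n}S^{-1}Ca_n. \tag{2.1}$$

Let $\tilde S=E-FD^{-1}F^T$ and $\iota(b)=[\,b;\,-D^{-1}F^Tb\,]$. The following reduction is that of [2]; see also [4].

**Lemma 1:** If $a_0=\iota(b_0)$, then $a_n=\iota(b_n)$ for all $n$, where $(A,B)=(\tilde S,\tilde C)$ and

$$b_{n+1}=(1-\eta_n)b_n+\eta_n\,\rho(b_n)A^{-1}Bb_n,\qquad \rho(b)=\frac{b^TAb}{b^TBb}. \tag{2.2}$$

*Proof:* We have $S\iota(b)=[\tilde Sb;0]$. For $a=\iota(b)$ this gives $S^{-1}Ca=\iota(\tilde S^{-1}\tilde Cb)$. Direct multiplication gives $a^TWa=b^T\tilde Sb$ and $a^TCa=b^T\tilde Cb$. ■

As in the proof in [2], we always initialize in this way. Otherwise (2.1) has spurious stationary directions, namely those with $a^TWa=0\ne a^TCa$.

We study (2.2) for **any positive definite $A$ and any nonsingular symmetric $B$ that is not a multiple of $A$**. Let $\mu_1>\dots>\mu_m$ be the distinct eigenvalues of $M=A^{-1/2}BA^{-1/2}$, and define

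$$h=\frac{\mu_1-\mu_m}{2},\qquad s^*=-\frac{\mu_1+\mu_m}{2},\qquad \delta=\frac{\mu_1+\mu_m}{\mu_1-\mu_m},\qquad K=\max_j|\mu_j|.$$

In the *ellipse case* $(A,B)=(\tilde S,\tilde C)$, we call $b$ an ellipse if $b^T\tilde Cb>0$, and a (possibly degenerate) hyperbola if $b^T\tilde Cb<0$. The best residuals of the two types are $\lambda_\pm=\min\{b^T\tilde Sb:\ b^T\tilde Cb=\pm1\}$. By Sylvester's law of inertia, $M$ has one positive and two negative eigenvalues, and

$$\mu_1=\frac1{\lambda_+},\qquad \mu_m=-\frac1{\lambda_-},\qquad k\triangleq\frac{\lambda_+}{\lambda_-},\qquad \delta=\frac{1-k}{1+k}. \tag{2.3}$$

The condition number used in [2] is $\kappa=\max_j|\mu_j|/\min_j|\mu_j|\ge\max\{k,1/k\}$.

For positive definite $B$, the fixed-point map in (2.2) was used by Rao, Principe and Wong [5]. In that case (2.2) is preconditioned inverse iteration with preconditioner $\eta_nA^{-1}$. For $0<\eta_n<2$ the Rayleigh quotient is then monotone, and sharp one-step bounds are known [6, 7]. Indefinite pairs have been treated by other iterations, which use shifts or Rayleigh–Ritz steps [6, 8, 9]. For (2.2) with indefinite $B$, the Rayleigh quotient is in general not monotone.

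Our substitute is a function known from the study of steepest descent. For $\eta>1$, the map (3.2) below is the one that describes steepest descent with relaxation factor $\eta/(\eta-1)$. Haycroft, Pronzato, Wynn and Zhigljavsky [11] studied that map for positive spectra, following Akaike [10], and the function in Lemma 3 is their design criterion up to a factor. We claim no novelty for Theorem 1 when $B$ is definite and the gain is constant. Here we show that the same function increases for every $\eta>0$ and every inertia. This includes the range $\eta<1$ of [2], in which the function is convex and the recursion can have two attractors.

## III. Global Convergence of the Recursion

A conic depends only on the line $[b]$ spanned by its coefficients, so we describe the limits of $[b_n]$. Put

$$v_n=A^{1/2}b_n,\qquad r_n=\frac{v_n^TMv_n}{v_n^Tv_n},\qquad c_n=\frac1{\eta_n}-1,\qquad s_n=c_nr_n.$$

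Then $r_n=1/\rho(b_n)$, and (2.2) becomes

$$v_{n+1}=\frac{\eta_n}{r_n}(M+s_nI)v_n. \tag{3.1}$$

If $r_n=0$, we continue the sequence of lines by $[v_{n+1}]=[Mv_n]$, which is the continuous extension. Let $u_+$ and $u_-$ be the components of $b_0$ in the eigenspaces of $A^{-1}B$ for $\mu_1$ and $\mu_m$, scaled so that $u_\pm^TAu_\pm=1$. In the ellipse case they are the best ellipse and a best hyperbola.

We consider two classes of positive gains:

- **(G1)** $\eta_n\to\eta\in(0,\infty)$.
- **(G2)** $\eta_n$ is nonincreasing, $\eta_n\to\eta=0$, and $\sum_n\eta_n=\infty$.

**Theorem 1:** Fix a gain sequence that satisfies (G1) or (G2). For Lebesgue almost every $b_0$, we have $r_n\neq0$ for all $n$, and the following hold.

- **(a)** If $|\eta-1|<\delta$, then $[b_n]\to[u_+]$.
- **(b)** If $|\eta-1|<-\delta$, then $[b_n]\to[u_-]$.
- **(c)** If $\eta<1-|\delta|$, then $[b_n]\to[u_+]$ or $[b_n]\to[u_-]$. Each alternative occurs on a nonempty open set of starts.
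- **(d)** If $\eta>1+|\delta|$, then $[b_n]$ approaches the two-cycle
$$[\sqrt w\,u_+\pm\sqrt{1-w}\,u_-],\qquad w=\frac12\Big(1+\frac{\delta}{\eta-1}\Big).$$

For a constant gain, (a) also holds when $|\eta-1|=\delta>0$, and (b) also holds when $|\eta-1|=-\delta>0$.

Moreover, under (G1) with $\eta\ne1$, *every* start converges either to an eigenvector or to a two-cycle in the span of two eigenvectors.

The only constant gain not listed is $\eta=1$ with $\delta=0$. That is the power method with $\mu_1=-\mu_m$, which converges to an eigenvector only from a null set. We do not classify the almost-everywhere limits for nonconstant gains with $\eta=1\pm\delta$.

To prove the theorem, let $\Pi_j$ be the orthogonal projector onto the $\mu_j$-eigenspace of $M$, and put $p_j=\|\Pi_jv\|^2/\|v\|^2$. The vector $p$ lies in the probability simplex $\Delta$, whose vertices we denote by $e_1,\dots,e_m$. Write

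$$\langle g\rangle=\sum_jp_jg_j,\qquad r(p)=\langle\mu\rangle,\qquad \sigma^2(p)=\langle\mu^2\rangle-r^2.$$

By (3.1), the weights $p^n$ of $v_n$ satisfy $p^{n+1}=T(p^n,s_n)$, where

$$T(p,s)_j=\frac{p_j(\mu_j+s)^2}{Z(p,s)},\qquad Z(p,s)=\langle(\mu+s)^2\rangle=\sigma^2+(r+s)^2. \tag{3.2}$$

For $\eta>0$ and $c=1/\eta-1$, set $T_\eta(p)=T(p,c\,r(p))$. Its denominator $\sigma^2+r^2/\eta^2$ is positive on $\Delta$, because no $\mu_j$ is zero. Hence $T_\eta(p)$ is smooth in $(\eta,p)$.

Each $\Pi_jv_n$ is a multiple of $\Pi_jv_0$. Thus $p^n\to e_1$ means $[b_n]\to[u_+]$, and $p^n\to e_m$ means $[b_n]\to[u_-]$. Replacing $B$ by $-B$ leaves (2.2) unchanged, exchanges $u_+$ and $u_-$, and reverses the signs of $\delta$, $s^*$ and $s_n$. We call this *the symmetry*. We also record the identities

$$c\mu_1-s^*=\frac h\eta(1+\delta-\eta),\qquad c\mu_m-s^*=\frac h\eta(\eta-1+\delta). \tag{3.3}$$

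**Lemma 2:** Let $\tan^2\theta(p)=(1-p_1)/p_1$. If $p_1>0$ and $s>s^*$, then

$$\tan\theta(T(p,s))\le\Big(1-\frac{\min\{\mu_1-\mu_2,\ 2(s-s^*)\}}{\mu_1+s}\Big)\tan\theta(p). \tag{3.4}$$

Suppose that $\sum\eta_n=\infty$. If $p_1^N>0$ and $\inf_{n\ge N}s_n>s^*$, then $p^n\to e_1$. If $p^N_m>0$ and $\sup_{n\ge N}s_n<s^*$, then $p^n\to e_m$.

*Proof:* We have $\mu_1+s>h>0$ and

$$\mu_1+s-|\mu_j+s|=\min\{\mu_1-\mu_j,\ \mu_1+\mu_j+2s\}.$$

Minimizing over $j\ge2$ gives (3.4). Since $\mu_1+s_n\le K\max\{1/\eta_n,2\}$ and $\sum\min\{\eta_n,1/2\}=\infty$, the product of the factors in (3.4) tends to zero. The last statement follows by the symmetry. ■

**Lemma 3:** For $\eta>0$, let

$$L(p)=\sigma^2+\frac{r^2}{\eta}=\langle\mu^2\rangle+cr^2.$$

Put $f_j=(\mu_j+cr)^2$, $Z=\langle f\rangle$, $V=\langle(f-Z)^2\rangle$ and $p'=T_\eta(p)$. Then

$$L(p')-L(p)=\frac VZ+c\,\big(r(p')-r(p)\big)^2\ \ge\ \min\{1,1/\eta\}\,\frac VZ. \tag{3.5}$$

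In particular, $L$ increases strictly except at fixed points of $T_\eta$. If $\eta\ne1$, there are finitely many fixed points. Each is a vertex, or is supported on two indices $i,j$ with $cr=-(\mu_i+\mu_j)/2$.

*Proof:* Expanding the quadratic function $L$ about $p$ gives

$$L(p')-L(p)=\sum_j(p'_j-p_j)(\mu_j^2+2cr\mu_j)+c\,\big(r(p')-r\big)^2.$$

Here $\mu_j^2+2cr\mu_j=f_j-c^2r^2$ and $p_j'-p_j=p_j(f_j-Z)/Z$, so the sum equals $V/Z$. This proves (3.5) for $c\ge0$.

For $c<0$, the Cauchy–Schwarz inequality and $\sigma^2\le Z$ give

$$\big(r(p')-r\big)^2=\frac{\langle(\mu-r)(f-Z)\rangle^2}{Z^2}\le\frac{\sigma^2V}{Z^2}\le\frac VZ.$$

Since $1+c=1/\eta$, (3.5) follows.

Finally, $V=0$ holds exactly when $p'=p$, that is, when $|\mu_j+cr|$ is constant on the support of $p$. The support then has at most two indices. If it has two and $c\neq0$, the equation $cr=-(\mu_i+\mu_j)/2$ determines $p$. ■

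*Proof of Theorem 1:* We use three claims about null sets, which are proved in the Appendix. Call a start *generic* if $r_n\ne0$ and $p_j^n>0$ for all $n$ and $j$. By Claim 1, almost every start is generic.

*Step 1: cases (a) and (b).* Since $r_n\in[\mu_m,\mu_1]$, (3.3) gives

$$s_n-s^*\ge\frac h{\eta_n}\big(\delta-|\eta_n-1|\big). \tag{3.6}$$

In case (a), the right side is eventually bounded below by a positive constant, so Lemma 2 applies to every generic start. Case (b) follows by the symmetry.

*Step 2: convergence of every orbit.* Assume (G1) with $\eta\ne1$, and let $L$ correspond to the limit $\eta$. The maps $T_{\eta_n}$ converge to $T_\eta$ uniformly on $\Delta$. We use a standard argument for asymptotically autonomous systems; compare [12].

Let $\ell$ be a number that is not the value of $L$ at a fixed point. By Lemma 3, $L\circ T_\eta>\ell$ on the compact set $\{L\ge\ell\}$. Hence $T_{\eta_n}$ maps this set into itself for all large $n$, and $\ell$ cannot lie strictly between $\liminf L(p^n)$ and $\limsup L(p^n)$. Only finitely many $\ell$ were excluded, so $L(p^n)$ converges.

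Every limit point $p$ therefore satisfies $L(T_\eta p)=L(p)$, and is fixed. It follows that $p^{n+1}-p^n\to0$. The fixed points are finite in number, so $p^n$ converges to one of them, say $p^\infty$.

If $p^\infty$ is a vertex, $[b_n]$ converges to an eigenvector. If it is supported on $\{i,j\}$, then $\mu_i+s_n$ and $\mu_j+s_n$ tend to nonzero numbers of opposite sign. The relative sign of the two components eventually alternates, and $[b_n]$ approaches a two-cycle. This proves the last assertion of the theorem.

*Step 3: the possible generic limits.* Continue with the assumptions of Step 2, take a generic start, and let $s_\infty=c\,r(p^\infty)$. Suppose that $p_i^\infty>0$. For each $j$, the positive ratios $p_j^n/p_i^n$ are bounded, and their successive quotients tend to $(\mu_j+s_\infty)^2/(\mu_i+s_\infty)^2$. Therefore $i$ maximizes $|\mu_i+s_\infty|$. By (3.3), only three limits are possible:

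- $e_1$, which requires $\eta\le1+\delta$;
- $e_m$, which requires $\eta\le1-\delta$;
- $p^*=we_1+(1-w)e_m$, where $c\,r(p^*)=s^*$.

Solving the last equation gives the value of $w$ in (d). The requirement $0<w<1$ is equivalent to $|\eta-1|>|\delta|$.

In case (d), only $p^*$ is possible. In case (c) under (G1), Claim 2 shows that only a null set of starts converges to $p^*$.

If the gain is constant and $|\eta-1|=\delta>0$, the limit $p^*$ is not available. Also $s_n\ge s^*$ by (3.6), so $p_1^n/p_m^n$ is nondecreasing and the limit must be $e_1$. The other boundary case follows by the symmetry.

*Step 4: case (c) under (G2).* Choose $N$ as in Claim 3, with $c_N>0$. Suppose that $s_n>K$ for some $n\ge N$. Then $f_j=(\mu_j+s_n)^2$ is increasing in $\mu_j$, so

$$r_{n+1}-r_n=\langle(\mu-r_n)f\rangle/Z\ge0.$$

Since $r_n>0$ and $c_{n+1}\ge c_n$, we get $s_{n+1}\ge s_n$. All later shifts therefore exceed $K>s^*$, and Lemma 2 gives $p^n\to e_1$ for a generic start. Likewise, $s_n<-K$ leads to $e_m$. The remaining starts satisfy $|s_n|\le K$ for all $n\ge N$, and they form a null set by Claim 3.

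*Step 5: the two open sets in case (c).* Here $|\delta|<1$, so $\mu_1>0>\mu_m$. Choose $\bar\eta<1-|\delta|$ and $N$ such that $\eta_n\le\bar\eta$ for $n\ge N$, and put $\bar c=1/\bar\eta-1>0$. By (3.3), $\bar c\mu_1>s^*$.

On a sufficiently small neighborhood $\{\theta<\theta_0\}$ of $e_1$, we thus have $c_nr\ge\bar c\,r\ge s^*+\epsilon$ for some $\epsilon>0$ and all $n\ge N$. By Lemma 2, this neighborhood is invariant from time $N$ on and is attracted to $e_1$. The first $N$ maps are continuous and fix $e_1$, so a neighborhood of $e_1$ at time $0$ is attracted as well. The same holds for $e_m$ by the symmetry. ■

**Corollary 1:** Consider the ellipse case with a constant gain $\eta>0$.

1. The best ellipse attracts a set of starts of positive measure if and only if $\eta<2/(1+k)$, or $k<1$ and $\eta=2/(1+k)$.
2. It attracts almost every start if and only if $k<1$ and $2k/(1+k)\le\eta\le2/(1+k)$.
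3. If $\eta<2/(\kappa+1)$, a nonempty open set of starts converges to a hyperbola.

*Proof:* By (2.3), $1+\delta=2/(1+k)$, $1-\delta=2k/(1+k)$ and $2/(\kappa+1)\le1-|\delta|$. Apply Theorem 1 and the remark that follows it. ■

The difference from [2] is largest for good data. As $k\to0$, the bound $2/(\kappa+1)$ tends to zero, whereas the window in part 2 expands to $(0,2)$.

We next determine the region of attraction. Here the gains need not be convergent or monotone.

**Theorem 2:** Suppose that $\mu_1>0>\mu_m$ and $0<\bar\eta<\min\{1,1+\delta\}$. Put $\bar c=1/\bar\eta-1$ and

$$\bar r=\max\Big\{0,\ \max_{j:\,\mu_j>0}\ \min\Big\{\mu_j,\ -\frac{\mu_j+\mu_m}{2\bar c}\Big\}\Big\}. \tag{3.7}$$

Then $\bar r<\mu_1$. If $0<\eta_n\le\bar\eta$, $\sum\eta_n=\infty$, $r_0>\bar r$ and $p_1^0>0$, then $r_n$ is nondecreasing and the vector $b_n$ converges to a nonzero multiple of $u_+$. The rate is

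$$\tan\theta(p^n)\le\tan\theta(p^0)\prod_{i<n}(1-\gamma\eta_i),\qquad \gamma=\frac{\min\{\mu_1-\mu_2,\ 2(\bar c\,r_0-s^*)\}}{\mu_1}>0. \tag{3.8}$$

If in addition $\bar\eta<1-\delta$ and $\bar r>0$, the level $\bar r$ is sharp. That is, for the constant gain $\bar\eta$ and every $r'<\bar r$, a nonempty open set of starts with $r_0>r'$ converges to $[u_-]$.

When $\bar\eta\ge1-\delta$, Theorem 1(a) already gives convergence from almost every start for the constant gain $\bar\eta$.

*Proof:* By (3.3), $s^*/\bar c<\mu_1$, and so $\bar r<\mu_1$.

Suppose that $r=r_n>\bar r$, and let $\mu_j$ be the smallest eigenvalue with $\mu_j\ge r$. The $j$th minimum in (3.7) is less than $r\le\mu_j$, so it equals its second argument. Hence

$$s_n\ge\bar c\,r>-\frac{\mu_j+\mu_m}2\ge s^*.$$

Also $s_n>0$. For $f_i=(\mu_i+s_n)^2$, these inequalities give $f_i\ge f_j$ when $i\le j$, and $f_i<f_j$ when $i>j$. Therefore

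$$Z\,(r_{n+1}-r_n)=\sum_ip_i^n(\mu_i-r)(f_i-f_j)\ge0.$$

By induction, $r_n$ is nondecreasing and $s_n\ge\bar c\,r_0>s^*$. Since $\mu_1+s_n\le\mu_1/\eta_n$, (3.4) gives (3.8).

For the convergence of the vector, (3.1) gives

$$\Pi_1v_{n+1}=\Big(1+\eta_n\frac{\mu_1-r_n}{r_n}\Big)\Pi_1v_n,\qquad 0\le\mu_1-r_n\le2h\tan^2\theta(p^n).$$

The series $\sum_n\eta_n\exp(-2\gamma\sum_{i<n}\eta_i)$ converges, by comparison with an integral. So $\Pi_1v_n$ has a finite nonzero limit, and by (3.8) $v_n$ has the same limit.

For sharpness, let $j$ attain the maximum in (3.7). Choose $p^0$ on the open edge between $e_j$ and $e_m$, with $\max\{r',0\}<r(p^0)<\bar r$. Then $s_0<-(\mu_j+\mu_m)/2$. While this inequality holds, the ratio $p_j/p_m$ decreases, and so do $r$ and $s$. The inequality therefore persists. Lemma 2, applied to the two eigenvalues $\mu_j$ and $\mu_m$, gives $p^n\to e_m$.

By Step 5 above, $e_m$ attracts a neighborhood of itself. By continuity, it attracts a neighborhood of $p^0$. ■

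**Corollary 2:** In the ellipse case, let $0<\eta_n\le\bar\eta<\min\{1,2/(1+k)\}$ and $\sum\eta_n=\infty$. The recursion converges to the best ellipse, at the rate (3.8), from every ellipse $b_0$ with

$$(k-1)\,\frac{\rho(b_0)}{\lambda_+}<\frac{2(1-\bar\eta)}{\bar\eta}. \tag{3.9}$$

For $k\le1$, every ellipse satisfies (3.9). For $k>1$, the right side cannot be replaced by a larger number.

*Proof:* Only $\mu_1$ is positive, so $r_0>0$ implies $p_1^0>0$, and $\bar r=\max\{0,\ \mu_1(k-1)/(2\bar c)\}$. If $k>1$, then $\delta<0$ and $\bar r>0$, so the sharpness statement of Theorem 2 applies. ■

## IV. Adaptive Ellipse Fitting

### A. Prescribed Gains

For $k>1$, the region (3.9) grows as the gain is reduced. However, no schedule fixed in advance captures all ellipses.

**Theorem 3:** In the ellipse case, suppose that $k>1$. For every sequence $\eta_n\in(0,1]$ with $\sum\eta_n=\infty$, there is a nonempty open set of ellipses from which the recursion converges to a hyperbola.

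*Proof:* Let

$$H=\{p\in\Delta:\ \mu_1p_1+\mu_mp_m<0\}. \tag{4.1}$$

On $H$ we have $r<0$, and hence $s\le0<s^*$ for every admissible gain. The ratio $p_1/p_m$ then cannot increase, so $H$ is invariant. By Lemma 2, every orbit that enters $H$ converges to $e_m$.

Let $p$ be the point on the edge between $e_1$ and $e_m$ with $r(p)=0$. At this point $s=0$, and one step multiplies $p_1/p_m$ by $k^{-2}<1$. Thus $T_{\eta_0}(p)\in H$. By continuity, a neighborhood of $p$ is mapped into $H$, and this neighborhood contains a nonempty open set on which $r>0$. ■

### B. Feedback Gain

Now let $S(t)$, $t=1,2,\dots$, be any positive definite scatter matrices, for example the sliding window or discounted matrices of [2]. Let $A_t=\tilde S(t)$, and let $u_t$ be the best ellipse at time $t$. We take one step per sample:

$$b_t=(1-\eta_t)b_{t-1}+\eta_t\rho_tA_t^{-1}\tilde Cb_{t-1},\qquad \rho_t=\frac{b_{t-1}^TA_tb_{t-1}}{b_{t-1}^T\tilde Cb_{t-1}},$$

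$$\eta_t=\frac{2}{\max\{2,\ 3-\rho_t\operatorname{tr}(A_t^{-1}\tilde C)\}}. \tag{4.2}$$

The remaining three coefficients are obtained from the map $\iota$ at time $t$. The matrix $A_t^{-1}$ is the leading block of $S(t)^{-1}$, and the trace equals $4(A_t^{-1})_{13}-(A_t^{-1})_{22}$. The gain therefore requires no spectral information.

We measure errors with the hyperbolic distance $d$ on ellipse shapes, defined by

$$\cosh d(b,b')=\frac{|b^T\tilde Cb'|}{\sqrt{(b^T\tilde Cb)(b'^T\tilde Cb')}}.$$

This is the usual metric of the hyperbolic plane, and it does not depend on the data. Its use here is in the spirit of Birkhoff's contraction theorem [13]. Write the eigenvalues of $A_t^{-1}\tilde C$ as a positive multiple of $(1,-k'_t,-k_t)$, where $0<k_t'\le k_t$, and put

$$q_t=\min\Big\{k_t,\ \frac{1+k_t-k_t'}{1+k_t+k_t'}\Big\}<1.$$

**Theorem 4:** If $b_0$ is an ellipse, then every $b_t$ in (4.2) is an ellipse, and

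$$\tanh d(b_t,u_t)\le q_t\tanh d(b_{t-1},u_t). \tag{4.3}$$

Consequently, for $t\ge2$ and drift of any size,

$$d(b_t,u_t)\le q_t\big[d(b_{t-1},u_{t-1})+d(u_{t-1},u_t)\big]. \tag{4.4}$$

For static data, $[b_t]$ converges to the best ellipse from every ellipse. The asymptotic factor is at most $(k-k')/(2+k+k')$, which is the smallest worst-case local factor attainable by any constant gain.

*Proof:* Fix $t$ and drop the subscript. The step is invariant under scaling of $A$, so assume $\mu_1=1$. Let $(\xi_1,\xi_2,\xi_3)$ be the coordinates of $A^{1/2}b$ in an orthonormal eigenbasis of $M$. Then $b$ is an ellipse exactly when $k'\xi_2^2+k\xi_3^2<\xi_1^2$, and in that case

$$\tanh^2d(b,u)=\frac{k'\xi_2^2+k\xi_3^2}{\xi_1^2}.$$

A step with shift $s$ multiplies the three coordinates by numbers proportional to $1+s$, $s-k'$ and $s-k$. It therefore multiplies the square root of this ratio by at most

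$$Q(s)=\frac{\max\{|s-k'|,\ |s-k|\}}{|1+s|}.$$

The trace in (4.2) is $1-k-k'$, and $0<r\le1$. The gain (4.2) thus produces the shift

$$s=\max\Big\{0,\ \frac{k+k'-1+r}{2}\Big\}\le\frac{k+k'}2.$$

On the interval $(-1,(k+k')/2]$ we have $Q(s)=(k-s)/(1+s)$, which is decreasing. The two lower bounds $s\ge0$ and $s\ge(k+k'-1)/2$ now give $Q(s)\le q$. Hence the new iterate is an ellipse and (4.3) holds. Convexity gives $\operatorname{artanh}(qy)\le q\operatorname{artanh}y$ for $0\le y<1$, and (4.4) follows from the triangle inequality.

For static data, (4.3) gives $d(b_t,u)\to0$. Then $r\to1$, $s\to(k+k')/2$, and $Q(s)\to(k-k')/(2+k+k')$.

A constant gain has worst-case local factor $Q(c)$, where $c=1/\eta-1>-1$. To the right of $(k+k')/2$, the function $Q(s)=(s-k')/(1+s)$ is increasing. So the limit above is the minimum of $Q$ on $(-1,\infty)$. ■

In particular, if $q_t\le q<1$ and $d(u_{t-1},u_t)\le\varepsilon$ for all $t$, then

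$$\limsup_{t\to\infty}d(b_t,u_t)\le\frac{q\,\varepsilon}{1-q}.$$

## V. An Example

Take the eight points $(\pm1,\pm1)$, $(\pm3,0)$ and $(0,\pm3)$. Then

$$\tilde S=\begin{bmatrix}105.5&0&-56.5\\0&4&0\\-56.5&0&105.5\end{bmatrix}.$$

The eigenvectors $(1,0,1)$, $(1,0,-1)$ and $(0,1,0)$ have $\mu=2/49$, $-1/81$ and $-1/4$, respectively. Thus $\kappa=81/4$ and $k=49/8$. The gain bound of [2] is $8/85$, while the exact threshold in Corollary 1 is $16/57$.

Choose $\eta=1/11<8/85$ and $b_0=(5,4,1)$. This start is an ellipse, and it also lies in the region $\Omega$ that appears inside the proof in [2]. We have

$$\mu_1p^0_1:|\mu_3|p^0_3=36:16,\qquad s_0=\frac{20}{1121}<\frac1{50}.$$

Since $6(2/49+s_0)<4(1/4-s_0)$, the first iterate lies in the set $H$ of (4.1). The recursion therefore converges to the degenerate hyperbola $xy=0$. With the gain (4.2), the same start converges to the best ellipse, which is the circle $x^2+y^2=11/2$.

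## VI. Appendix

Null sets in $\Delta$ refer to $(m-1)$-dimensional Lebesgue measure. Claims 2 and 3 use invariant cones, as in the proof of the stable manifold theorem; see [14] for the use of that theorem in avoiding saddle points.

- Preimages of null sets.

  **Claim 1:** For any fixed positive gain sequence, any $n$, and any null set $\mathcal N\subset\Delta$, the starts $b_0$ with $p^n\in\mathcal N$ form a null set.

  *Proof:* If $v_0$ is a standard Gaussian vector, then $p^0$ has a Dirichlet density. It therefore suffices to show that $T_\eta^{-1}(\mathcal N)$ is null for each $\eta>0$.

  Let $U$ be the set of interior points of $\Delta$ at which $\mu_j+c\,r(p)\ne0$ for all $j$. It is open and nonempty. If $p\in U$ and $T_\eta(p)=p'$, then $p_j$ is proportional to $p'_j/(\mu_j+s)^2$, where $s=c\,r(p)$ solves

  $$\sum_jp_j'\,\frac{s-c\mu_j}{(\mu_j+s)^2}=0.$$

  The left side is a rational function of $s$ that is asymptotic to $1/s$, so it has finitely many zeros. Thus $T_\eta$ has finite fibers on $U$.

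  If its Jacobian determinant vanished identically, the constant rank theorem at a point of maximal rank would give an infinite fiber. So the determinant is a nonzero rational function, and its zero set is null. Away from that set, $T_\eta$ is a local diffeomorphism, which proves the claim. ■

- Instability of the two-cycle for small gains.

  **Claim 2:** Under (G1) with $\eta<1-|\delta|$, the starts with $p^n\to p^*$ form a null set.

  *Proof:* Near $p^*$, use the coordinates $y=\log(p_1/p_m)$ and $\zeta_j=p_j/p_m$ for $1<j<m$. With $s=c\,r(p)$, the map is

  $$y\mapsto y+2\log\Big|\frac{\mu_1+s}{\mu_m+s}\Big|,\qquad \zeta_j\mapsto\zeta_j\frac{(\mu_j+s)^2}{(\mu_m+s)^2}.$$

  These formulas are smooth in a full neighborhood of $p^*$. At $p^*$ we have $\mu_1+s=h$, $\mu_m+s=-h$ and $\partial r/\partial y=2hw(1-w)$. The Jacobian $J$ is triangular, with eigenvalues

  $$\Lambda=1+8c\,w(1-w)>1\qquad\text{and}\qquad\frac{(\mu_j+s^*)^2}{h^2}\in[0,1),\quad 1<j<m.$$

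  Its $\zeta$-block is diagonal, so $J$ is diagonalizable. Use the maximum norm in an eigenbasis whose first vector corresponds to $\Lambda$.

  Choose $\epsilon>0$ with $\Lambda-\epsilon>1+\epsilon$. Then choose a closed ball $U$ about $p^*$ and an index $N$ such that, for $n\ge N$, the Jacobian of $T_{\eta_n}$ is within $\epsilon$ of $J$ on $U$.

  Suppose that two distinct points of $U$ differ by a vector whose first coordinate $\xi$ is largest in modulus. The difference of their images has first coordinate at least $(\Lambda-\epsilon)|\xi|$ in modulus, and all other coordinates at most $(1+\epsilon)|\xi|$. The property therefore persists and the distance grows geometrically, so the two orbits cannot both stay in $U$.

  For each $n\ge N$, the points whose orbits stay in $U$ from time $n$ on thus form a closed set that meets each line parallel to the first axis at most once. This set is null by Fubini's theorem. Apply Claim 1 and take the union over $n$. ■

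- Orbits with bounded shifts under vanishing gains.

  **Claim 3:** Under (G2), for every sufficiently large $N$, the starts with $|s_n|\le K$ for all $n\ge N$ form a null set.

  *Proof:* Along such an orbit, $|r_n|\le K/c_N$ for $n\ge N$. Let $\nu=\min_j\mu_j^2>0$, so that $\langle\mu^2\rangle\ge\nu$ on $\Delta$. For large $N$, the orbit lies in the convex set $\Delta'=\{p: r(p)^2\le\nu/2\}$ from time $N$ on. On this set $Z\ge\sigma^2\ge\nu/2$, so $T$ is Lipschitz on $\Delta'\times[-K,K]$.

  The identity $r_{n+1}Z(p^n,s_n)=\langle\mu(\mu+s_n)^2\rangle$ can be written as $s_n=G(p^n,s_n,r_{n+1})$, where

  $$G(p,s,r')=\frac{r'Z(p,s)-\langle\mu^3\rangle-s^2r(p)}{2\langle\mu^2\rangle}.$$

  The function $G$ is smooth, and

  $$\frac{\partial G}{\partial s}=\frac{r'(r+s)-sr}{\langle\mu^2\rangle}.$$

  For large $N$, this derivative has modulus at most $1/2$ whenever $|r|,|r'|\le K/c_N$ and $|s|\le K$.

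  Take two orbits of the stated kind, and put $X_n=\|p^n-\hat p^n\|_2$ and $Y_n=|s_n-\hat s_n|$. Note that $|r_{n+1}-\hat r_{n+1}|=Y_{n+1}/c_{n+1}$. The preceding bounds give a constant $\beta\ge1$, depending only on the eigenvalues, such that for $n\ge N$

  $$X_{n+1}\le\beta(X_n+Y_n),\qquad Y_n\le\beta\Big(X_n+\frac{Y_{n+1}}{c_{n+1}}\Big).$$

  Take $N$ so large that also $c_N\ge\max\{8\beta^3,\ 2\beta/h\}$. If $Y_n\ge2\beta X_n$, then

  $$X_{n+1}\le2\beta Y_n,\qquad Y_{n+1}\ge\frac{c_{n+1}}{2\beta}Y_n\ge4\beta^2Y_n\ge2\beta X_{n+1}.$$

  So the inequality $Y_n\ge2\beta X_n$ persists, and $Y_n$ grows by a factor of at least $4$ at each step.

  Suppose now that $p^N-\hat p^N$ is a nonzero multiple of $e_1-e_m$. Then $Y_N=\sqrt2\,hc_NX_N\ge2\beta X_N>0$. Hence $Y_n\to\infty$, which contradicts $Y_n\le2K$.

  The possible values of $p^N$ therefore lie in a closed set that meets each line parallel to $e_1-e_m$ at most once. Fubini's theorem and Claim 1 complete the proof. ■
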